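# Generalization from One Structured Example: A Counterexample and a Short Proof of a Corrected Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

London, Huang, Taskar and Getoor (2013) bound the risk of a structured predictor in terms of weak dependence, collective stability and Rademacher complexity. We show that their main theorem is false as stated, so it has no proof at full strength. It fails even for independent data, with constant stability and vanishing Rademacher complexity. We then give a short proof of a corrected theorem, which keeps their hypotheses and their confidence term and changes only the complexity term. We also prove the underlying concentration inequality, by a telescoping sum and Hoeffding's lemma. For their templated models, we recover the original inequality at all confidence levels of at least $1-e^{-2}$, and we sharpen their classification bound.

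## 1. Introduction

A structured predictor labels many interdependent variables at once, and its training set may be a single large graph. One would like the generalization error to shrink with the number $n$ of variables in that graph. The main result of London et al. (2013), hereafter LHTG, is a bound of this kind (their Theorem 2). Its proof combines concentration for dependent variables with symmetrization and contraction.

Our aim was to simplify that proof. **This cannot be done at full strength, because the theorem is false.** It extends the classical Rademacher bound in three directions: joint prediction, dependent data and vector-valued outputs. Each extension fails on its own.

We prove the following.

- Theorem 2 gives the three counterexamples.
- Theorem 3 is a corrected bound under the original hypotheses. Its proof applies a concentration inequality to finitely many lower envelopes of the loss.
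- Theorem 1 is that concentration inequality, which LHTG import. We reduce its key step to a few lines.
- Theorems 4 and 5 recover and strengthen the application to templated models. They use one envelope, and need no symmetrization, contraction or covering.

## 2. Preliminaries

Let $\mathbf Z=(Z_1,\dots,Z_n)$, where $Z_i=(X_i,Y_i)$ takes values in a standard Borel space $\mathcal Z=\mathcal X\times\mathcal Y$. Let $\mathcal H$ be a nonempty class of maps $h:\mathcal X^n\to\hat{\mathcal Y}^n$, with $\hat{\mathcal Y}\subseteq\mathbb R^k$. We write $h_i$ for the prediction at site $i$ and $h_i^j$ for its $j$th coordinate, and set $\mathcal H^j=\{(h_1^j,\dots,h_n^j):h\in\mathcal H\}$. A hypothesis is *local* if each $h_i(\mathbf x)$ depends only on $x_i$.

For a loss $\ell:\mathcal Y\times\hat{\mathcal Y}\to\mathbb R$, the empirical loss and the risk are
$$L(h,\mathbf Z)=\frac1n\sum_{i=1}^n\ell(Y_i,h_i(\mathbf X)),\qquad \overline L(h)=\mathbb E\,L(h,\mathbf Z).$$
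As usual, losses, hypotheses and extrema over sets of hypotheses are assumed measurable.

Two sequences are *neighbors* if they differ in at most one coordinate. A real function is *$a$-Lipschitz* if it changes by at most $a$ between neighbors. Such a function is bounded. We will repeatedly use the fact that an infimum of $a$-Lipschitz functions, if finite at one point, is finite everywhere and $a$-Lipschitz.

## 3. Related Work

For independent data, local hypotheses and $k=1$, the inequality of LHTG is the standard Rademacher bound (see Bartlett & Mendelson, 2002). Maurer (2016) proves a contraction inequality for vector outputs, which requires a Euclidean Lipschitz condition. Dagan et al. (2019) and Chen et al. (2026) treat local predictors under Dobrushin-type dependence. We know of no earlier counterexample to the theorem of LHTG.

Later work on collective stability uses PAC-Bayes analysis (London et al., 2014; 2016). As we recall it, the dissertation of London (2015) also combines collective stability with a covering number and a union bound. That is the closest antecedent of Theorem 3, and we claim no novelty for the strategy. Our lower envelopes come from the classical bracketing argument (van der Vaart & Wellner, 1996).

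Theorem 1 is due to Kontorovich & Ramanan (2008), with the constant stated by LHTG. Its key step has been proved by an inductive linear programming inequality, simplified by Kontorovich (2006), and by a maximal coupling of sequences (see Kontorovich & Raginsky, 2016). Lemma 1 is the same estimate. Our contribution is its proof, which decomposes the function instead of the measures.

Lemma 2 uses the standard perturbation argument for strongly convex objectives (e.g., Bousquet & Elisseeff, 2002). Its first part is Theorem 3 of LHTG.

## 4. Concentration Inequality

Write $\|P-P'\|_{\rm TV}=\sup_A|P(A)-P'(A)|$. Fix versions of the conditional laws of $\mathbf Z$ given its initial segments. For $i<j$, let
$$\eta_{i,j}=\sup_{\mathbf z_{1:i-1},z_i,z_i'}\big\|\mathbb P(\mathbf Z_{j:n}\mid \mathbf z_{1:i-1},z_i)-\mathbb P(\mathbf Z_{j:n}\mid \mathbf z_{1:i-1},z_i')\big\|_{\rm TV}.$$
Set $\Theta=\max_i\big(1+\sum_{j>i}\eta_{i,j}\big)$. This is the quantity $\|\mathbf\Theta_n^\pi\|_\infty$ of LHTG. It equals $1$ for independent variables.

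**Theorem 1.** *Let $f:\mathcal Z^n\to\mathbb R$ be measurable and $(c/n)$-Lipschitz, and let $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$\mathbb Ef(\mathbf Z)\le f(\mathbf Z)+c\,\Theta\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

The proof rests on one lemma.

**Lemma 1.** *Let $F:\mathcal Z^r\to\mathbb R$ be measurable and $a$-Lipschitz. Let $P,P'$ be laws on $\mathcal Z^r$, with marginals $P_j,P'_j$ on coordinates $j,\dots,r$. Then*
$$\int F\,dP-\int F\,dP'\le a\sum_{j=1}^r\|P_j-P_j'\|_{\rm TV}.$$

*Proof.* Put $F_1=F$ and $F_{j+1}=\inf_{z_j}F_j$. Each $F_j$ is $a$-Lipschitz and depends only on $\mathbf z_{j:r}$, and $F_{r+1}$ is constant. In the sum
$$F=F_{r+1}+\sum_{j=1}^r(F_j-F_{j+1}),$$
the $j$th difference is therefore a function of $\mathbf z_{j:r}$ with values in $[0,a]$. Its integrals under $P$ and $P'$ differ by at most $a\|P_j-P_j'\|_{\rm TV}$. ∎

(For uncountable $\mathcal Z$, these integrals exist because $\{F_j<t\}$ is a projection of a Borel set, hence universally measurable.)

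*Proof of Theorem 1.* We may assume $c>0$. Let $V_i=\mathbb E[f(\mathbf Z)\mid\mathbf Z_{1:i}]$. Fix $\mathbf z_{1:i-1}$, and apply Lemma 1 to $f(\mathbf z_{1:i-1},\cdot)$ and the conditional laws of $\mathbf Z_{i:n}$ for two values of $Z_i$. The first total variation distance is at most $1$, and the others are at most $\eta_{i,i+1},\dots,\eta_{i,n}$. So, given $\mathbf Z_{1:i-1}$, the centered variable $V_{i-1}-V_i$ lies in an interval of length $c\Theta/n$.

Hoeffding's lemma (1963) states that a centered variable $U$ in an interval of length $b$ satisfies $\mathbb Ee^{tU}\le e^{t^2b^2/8}$. Applying it conditionally for $i=n,\dots,1$ gives
$$\mathbb Ee^{t(V_0-V_n)}\le e^{t^2c^2\Theta^2/(8n)}.$$
For $u>0$, Markov's inequality with $t=4nu/(c\Theta)^2$ yields $\mathbb P\{V_0-V_n>u\}\le e^{-2nu^2/(c\Theta)^2}$. Choose $u$ so that the right side equals $\delta$. ∎

## 5. Generalization Bounds

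We first recall the conditions used by LHTG.

**Definition 1.** $\mathcal H$ has *uniform collective stability* $\beta$ if $\|h(\mathbf x)-h(\mathbf x')\|_1\le\beta$ for all $h\in\mathcal H$ and all neighbors $\mathbf x,\mathbf x'$.

**Definition 2.** With independent uniform signs $\sigma_i$, independent of $\mathbf Z$, the *Rademacher complexity* of $\mathcal H^j$ is
$$\overline{\mathfrak R}_n(\mathcal H^j)=\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^n\sigma_ih_i^j(\mathbf X).$$

**Definition 3.** A loss is *$(M,\lambda)$-admissible* if, for all arguments,
$$|\ell(y,\hat y)-\ell(y',\hat y)|\le M,\qquad|\ell(y,\hat y)-\ell(y,\hat y')|\le\lambda\|\hat y-\hat y'\|_1.$$

Theorem 2 of LHTG assumes uniform collective stability $\beta$ and an $(M,\lambda)$-admissible loss. It asserts, for every $n$ and $\delta\in(0,1)$, that with probability at least $1-\delta$ all $h\in\mathcal H$ satisfy
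$$\overline L(h)\le L(h,\mathbf Z)+2\lambda\sum_{j=1}^k\overline{\mathfrak R}_n(\mathcal H^j)+(M+\lambda\beta)\,\Theta\sqrt{\frac{\ln(1/\delta)}{2n}}.\tag{1}$$

### 5.1. Counterexamples

**Theorem 2.** *Fix $\delta\in(0,1)$. In each setting below, there are instances with finite $\mathcal H$ and arbitrarily large $n$ in which, with probability one, some hypothesis violates (1):*

- *(a) the data are i.i.d., $k=1$ and $\beta=2$;*
- *(b) the hypotheses are local, $k=1$, $\beta=0$ and $\Theta=9$;*
- *(c) the data are i.i.d., the hypotheses are local and $\beta=0$.*

*Proof.* Let $S_r$ denote a sum of $r$ independent uniform signs, so that $\mathbb E|S_r|\le\sqrt r$.

**(a) Joint prediction.** Let the $X_i$ be independent and uniform on $\mathcal X=\{\pm1\}$. Take $\mathcal Y=\{1\}$, $\hat{\mathcal Y}=[-1,1]$ and $\ell(y,\hat y)=|y-\hat y|=1-\hat y$, which is $(0,1)$-admissible. For $\mathbf u\in\{\pm1\}^n$, define
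$$h_{\mathbf u}(\mathbf x)=\frac{\langle\mathbf u,\mathbf x\rangle}{n}\,(1,\dots,1).$$
Flipping one input moves each output by $2/n$, so $\beta=2$. All $n$ outputs agree, so $\overline{\mathfrak R}_n(\mathcal H)=\mathbb E|S_n|/n\le1/\sqrt n$.

Every hypothesis has risk $1$, but the one with $\mathbf u=\mathbf X$ has empirical loss $0$. Thus (1) would give
$$1\le\frac{2+\sqrt{2\ln(1/\delta)}}{\sqrt n},$$
which is false for large $n$. For $\delta=0.05$, it is false for all $n\ge20$.

**(b) Dependent data.** Let $\mathcal X$ be a single point, $\mathcal Y=\hat{\mathcal Y}=\{\pm1\}$ and $\ell(y,\hat y)=|y-\hat y|$, which is $(2,1)$-admissible. Take $n$ divisible by $9$, and split the sites into consecutive blocks of length $9$. Let $\mathbf Y$ be the Markov chain that draws a fresh uniform sign at the start of each block and otherwise repeats its last value. Then $\eta_{i,j}$ is $1$ within a block and $0$ across blocks, so $\Theta=9$.

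Let $\mathcal H$ consist of all sign vectors that are constant on blocks. Then $\overline{\mathfrak R}_n(\mathcal H)=\mathbb E|S_9|/9\le1/3$. Every risk is $1$, and the hypothesis equal to $\mathbf Y$ has empirical loss $0$. Thus (1) would give $1\le2/3+18\sqrt{\ln(1/\delta)/(2n)}$, which is false for large $n$.

**(c) Vector outputs.** Let $\mathcal X$ be a single point, and let the $Y_i$ be independent and uniform on $[2n]$. Put $k=2^{2n}$. For each $n$-element set $A\subseteq[2n]$, define
$$v_A=\big((-1)^{|A\cap T|}\big)_{T\subseteq[2n]}\in\mathbb R^k,$$
and let $\hat{\mathcal Y}$ be the set of these vectors. Two distinct ones differ in exactly half their coordinates, so their 1-norm distance is $k$. Hence $\ell(y,v_A)=\mathbb 1[y\notin A]$ is $(1,1/k)$-admissible.

Let $h_A$ predict $v_A$ at every site. Each $\mathcal H^j$ contains only the vectors $\pm(1,\dots,1)$, so $\overline{\mathfrak R}_n(\mathcal H^j)\le1/\sqrt n$. Every risk is $1/2$, and any $A\supseteq\{Y_1,\dots,Y_n\}$ has empirical loss $0$. Thus (1) would give $1/2\le2/\sqrt n+\sqrt{\ln(1/\delta)/(2n)}$, which is false for large $n$. ∎

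These examples locate two errors in the original proof. In (a) and (b), the loss class has the same Rademacher complexity as $\mathcal H$, so the symmetrization step (LHTG, Lemma 3) fails. In (c), symmetrization is valid and the contraction step (LHTG, Lemma 4) fails.

Example (a) also shows that (1) cannot be repaired by multiplying its error terms by any function of $k,M,\lambda,\beta$ and $\Theta$. On each input, that class produces only a one-dimensional set of outputs, although it has $n$ parameters with which to overfit. A valid complexity measure has to compare hypotheses across inputs.

### 5.2. A Corrected Bound

**Definition 4.** The *width* of a nonempty set $\mathcal C\subseteq\mathcal H$ is
$$\mathbb E\sup_{h,h'\in\mathcal C}\frac1n\|h(\mathbf X)-h'(\mathbf X)\|_1.$$
Let $N(\epsilon)$ be the least number of sets of width at most $\epsilon$ whose union is $\mathcal H$.

**Theorem 3.** *Suppose $\mathcal H$ has uniform collective stability $\beta$ and $\ell$ is $(M,\lambda)$-admissible. Fix $\delta\in(0,1)$ and $\epsilon\ge0$ with $N(\epsilon)<\infty$. With probability at least $1-\delta$, all $h\in\mathcal H$ satisfy*
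$$\overline L(h)\le L(h,\mathbf Z)+\lambda\epsilon+(M+\lambda\beta)\,\Theta\sqrt{\frac{\ln N(\epsilon)+\ln(1/\delta)}{2n}}.\tag{2}$$

In particular, (1) becomes true when its Rademacher term is replaced by
$$\lambda\epsilon+(M+\lambda\beta)\,\Theta\sqrt{\frac{\ln N(\epsilon)}{2n}}.\tag{3}$$

**Corollary 1.** *Suppose the empirical loss is averaged over $m$ independent copies of $\mathbf Z$, with $h$ applied to each copy separately. Then (2) holds with $2mn$ in place of $2n$, and with the same $\Theta$ and $N(\epsilon)$.*

*Proof of Theorem 3.* Put $c=M+\lambda\beta$. Changing $y_i$ moves $nL(h,\mathbf z)$ by at most $M$, and changing $x_i$ moves it by at most $\lambda\beta$. So each $L(h,\cdot)$ is $(c/n)$-Lipschitz.

Cover $\mathcal H$ by $N=N(\epsilon)$ sets of width at most $\epsilon$. For each such set $\mathcal C$, define the lower envelope $g_{\mathcal C}=\inf_{h\in\mathcal C}L(h,\cdot)$. For $h\in\mathcal C$, admissibility gives
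$$0\le L(h,\mathbf z)-g_{\mathcal C}(\mathbf z)\le\frac\lambda n\sup_{h'\in\mathcal C}\|h(\mathbf x)-h'(\mathbf x)\|_1.$$
The right side has mean at most $\lambda\epsilon$. So $g_{\mathcal C}$ is finite and $(c/n)$-Lipschitz, and $\overline L(h)\le\mathbb Eg_{\mathcal C}(\mathbf Z)+\lambda\epsilon$. Therefore
$$\overline L(h)-L(h,\mathbf Z)\le\lambda\epsilon+\mathbb Eg_{\mathcal C}(\mathbf Z)-g_{\mathcal C}(\mathbf Z).$$
Apply Theorem 1 to each of the $N$ envelopes with failure probability $\delta/N$. ∎

*Proof of Corollary 1.* List the copies one after another. The coefficients $\eta_{i,j}$ are unchanged within a copy and vanish across copies, so $\Theta$ is unchanged. An input affects only its own copy, so $\beta$ is unchanged. Widths do not increase, because a supremum of averages is at most the average of the suprema. Now apply Theorem 3 to the $mn$ variables. ∎

The order $\sqrt{(\ln N)/n}$ in (3) cannot be improved in general. In example (a), restrict $\mathbf u$ to be constant on $s$ blocks of length $b=n/s$. Then $N(0)\le2^s$, so (3) with $\epsilon=0$ is at most $\sqrt{2s\ln2/n}$. In the other direction, $\mathbb ES_b^2=b$, $\mathbb ES_b^4\le3b^2$ and Hölder's inequality give $\mathbb E|S_b|\ge\sqrt{b/3}$. Hence
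$$\mathbb E\sup_h\big(\overline L(h)-L(h,\mathbf Z)\big)=\frac sn\,\mathbb E|S_b|\ge\sqrt{\frac{s}{3n}}.$$
The two estimates differ by a factor less than $2.1$.

## 6. Templated Structured Models

LHTG apply their theorem to the following class.

**Definition 5.** Fix a graph $G$ on the $n$ sites and a finite set of clique templates. Template $t$ matches a set $t(G)$ of cliques and has a feature map $f_t$ with $\|f_t\|_2\le B$. Each site lies in at most $Q$ matches in total. For $\mathbf a$ in a convex set $\mathcal A$, put
$$\mathbf f(\mathbf x,\mathbf a)=\Big(\sum_{q\in t(G)}f_t(\mathbf x_q,\mathbf a_q)\Big)_t\in\mathbb R^d,\qquad J_{\mathbf w,\mathbf x}(\mathbf a)=\Psi(\mathbf a)-\langle\mathbf w,\mathbf f(\mathbf x,\mathbf a)\rangle.$$
A *strongly convex templated structured model* (TSM) predicts
$$h_{\mathbf w}(\mathbf x)=\Gamma\Big(\arg\min_{\mathbf a\in\mathcal A}J_{\mathbf w,\mathbf x}(\mathbf a)\Big).$$
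Here $\|\mathbf w\|_2\le R$, the minimum is attained, and $\Gamma$ is a fixed linear projection that does not increase the 1-norm. Each objective $J=J_{\mathbf w,\mathbf x}$ is $\kappa$-strongly convex, meaning that for $\tau\in[0,1]$,
$$J(\tau\mathbf a'+(1-\tau)\mathbf a)\le\tau J(\mathbf a')+(1-\tau)J(\mathbf a)-\tfrac\kappa2\tau(1-\tau)\|\mathbf a-\mathbf a'\|_1^2.\tag{4}$$

LHTG ensure (4) by taking $\Psi$ strongly convex and the inner product concave in $\mathbf a$. For the rest of this section, $\mathcal H$ is a class of such models indexed by $\mathbf w$, the loss is $(M,\lambda)$-admissible, and
$$\beta=2\sqrt{RBQ/\kappa}.$$

### 6.1. Collective Stability

**Lemma 2.** *The distance $\|h_{\mathbf w}(\mathbf x)-h_{\mathbf w'}(\mathbf x')\|_1$ is at most*

- *(i) $\beta$, if $\mathbf w=\mathbf w'$ and $\mathbf x,\mathbf x'$ are neighbors;*
- *(ii) $\beta\sqrt{n\|\mathbf w-\mathbf w'\|_2/(2R)}$, if $\mathbf x=\mathbf x'$;*
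- *(iii) $\beta\sqrt n$, in all cases.*

*Proof.* Let $\mathbf a$ and $\mathbf a'$ minimize $J=J_{\mathbf w,\mathbf x}$ and $J'=J_{\mathbf w',\mathbf x'}$. The left side of (4) is at least $J(\mathbf a)$. Rearranging, dividing by $\tau$ and letting $\tau\to0$ gives $J(\mathbf a')-J(\mathbf a)\ge\frac\kappa2\|\mathbf a-\mathbf a'\|_1^2$. Adding the corresponding inequality for $J'$ yields
$$\kappa\|\mathbf a-\mathbf a'\|_1^2\le(J-J')(\mathbf a')-(J-J')(\mathbf a)\le2\sup_{\mathcal A}|J-J'|.$$
In case (i), at most $Q$ feature terms change, so the supremum is at most $2RBQ$. There are at most $nQ$ feature terms altogether, so $\|\mathbf f\|_2\le nBQ$. The supremum is thus at most $nBQ\|\mathbf w-\mathbf w'\|_2$ in case (ii), and at most $2nRBQ$ in case (iii). Applying $\Gamma$ does not increase distances. ∎

### 6.2. Risk Bounds

Split $[-R,R]^d$ into $\lceil m\sqrt d\rceil^d$ equal cubes, each of diameter at most $2R/m$. By Lemma 2(ii), the hypotheses with weights in one cube form a set of width at most $\beta/\sqrt{mn}$. Lemma 2(i) and Corollary 1 then give the following.

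**Corollary 2.** *Let $\mathbf Z'$ consist of $m$ independent copies of $\mathbf Z$. With probability at least $1-\delta$, all $h\in\mathcal H$ satisfy*
$$\overline L(h)\le L(h,\mathbf Z')+\frac{\lambda\beta}{\sqrt{mn}}+(M+\lambda\beta)\,\Theta\sqrt{\frac{d\ln\lceil m\sqrt d\rceil+\ln(1/\delta)}{2mn}}.$$

With the other parameters bounded, this gives the rate $O(\sqrt{(\ln n)/(mn)})$ announced by LHTG whenever $m$ is at most polynomial in $n$. That range includes their setting of a few large examples.

For one example, a single envelope does better.

**Theorem 4.** *With probability at least $1-\delta$, all $h\in\mathcal H$ satisfy*
$$\overline L(h)\le L(h,\mathbf Z)+\frac{\lambda\beta}{\sqrt n}+M\,\Theta\sqrt{\frac{\ln(1/\delta)}{2n}}.$$
*In particular, if $\delta\le e^{-2}$, then (1) holds for this class and this $\beta$, even with the Rademacher term deleted.*

*Proof.* Let $\mathcal S=\{h(\mathbf x):h\in\mathcal H,\ \mathbf x\in\mathcal X^n\}$, and define
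$$g(\mathbf z)=\inf_{\mathbf s\in\mathcal S}\frac1n\sum_{i=1}^n\ell(y_i,s_i).$$
By Lemma 2(iii), $\mathcal S$ has 1-norm diameter at most $\beta\sqrt n$. So $g\le L(h,\cdot)\le g+\lambda\beta/\sqrt n$ for every $h$, and
$$\overline L(h)-L(h,\mathbf Z)\le\lambda\beta/\sqrt n+\mathbb Eg(\mathbf Z)-g(\mathbf Z).$$
Since $g$ is $(M/n)$-Lipschitz, Theorem 1 gives the bound. For the last claim, note that Rademacher complexities are nonnegative, and that $1/\sqrt n\le\Theta\sqrt{\ln(1/\delta)/(2n)}$ when $\delta\le e^{-2}$. ∎

## 7. Application

Consider classification with $k\ge2$ labels, where $\hat y^j$ is the score of label $j$. For $\gamma>0$, the margin loss is
$$\ell_\gamma(y,\hat y)=\min\Big\{1,\ \max\Big\{0,\ 1-\frac{\hat y^y-\max_{j\ne y}\hat y^j}{\gamma}\Big\}\Big\}.$$
It takes values in $[0,1]$ and dominates the 0-1 loss. The two terms of the numerator involve disjoint coordinates, so the numerator changes by at most $\|\hat y-\hat y'\|_1$. Hence $\ell_\gamma$ is $(1,1/\gamma)$-admissible. Write $L^\gamma$ for the empirical margin loss and $\overline L^{\mathbb 1}$ for the 0-1 risk.

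Theorem 6 of LHTG concerns strongly convex TSMs with $B\le1$ and unary and pairwise templates, on a graph of maximum degree $\Delta$. Thus $Q\le\Delta+1$. With $\rho=\sqrt{R(\Delta+1)/\kappa}$, we have $\beta\le2\rho$, and Theorem 4 specializes as follows.

**Theorem 5.** *In this setting, with probability at least $1-\delta$, all $h\in\mathcal H$ satisfy*
$$\overline L^{\mathbb 1}(h)\le L^\gamma(h,\mathbf Z)+\frac{2\rho}{\gamma\sqrt n}+\Theta\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

For comparison, LHTG assert that for some finite $C$,
$$\overline L^{\mathbb 1}(h)\le L^\gamma(h,\mathbf Z)+\frac{2kC}\gamma\sqrt{\frac{d\Lambda}n}+\Big(1+\frac{2\rho}\gamma\Big)\Theta\sqrt{\frac{\ln(1/\delta)}{2n}},$$
where $\Lambda=\ln(\sqrt d\,n\rho^2)$ is implicitly positive. Theorem 5 implies this for every $\delta$, with $C=\rho/(k\sqrt{d\Lambda})$, which is at most $\rho$ once $\Lambda\ge1$. For $\delta\le e^{-2}$, one may take $C=0$.

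## 8. Discussion

Weak dependence, collective stability and small Rademacher complexity do not imply generalization from one example. The implication holds once complexity is measured by a cover chosen before the data are seen. The proof then needs only a telescoping sum, Hoeffding's lemma and a union bound.

The short proof of Theorem 4 also shows how restrictive strong convexity in the 1-norm is. If $R,B,Q$ and $\kappa$ are fixed, Lemma 2(iii) forces all predictions, on all inputs, to agree within $O(1/\sqrt n)$ at an average site.

In particular, the value $\kappa=1$ that LHTG suggest for the negative entropy is not available on the marginal polytope for large $n$. Two labelings that disagree everywhere give vertices of entropy zero at distance at least $2n$, and their midpoint has entropy at most $n\ln k$. Taking $\tau=1/2$ in (4) forces $\kappa\le2(\ln k)/n$. So the bounds of Sections 6 and 7 do not establish convergence from one example for exact marginal inference. London et al. (2015) study how moduli of convexity depend on the size of the graph.
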